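# ON THE NUMBER OF SUBGRADIENTS IN KUHN–TUCKER CONDITIONS FOR FINITE INF–SUP SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $N\ge2$ objectives and constraints on $\mathbb R^n$, $n\ge2$, whose directional derivatives are minima of $m$ sup-functions. Suppose that each of the $m^N$ selections of sup-functions admits multipliers that are positive for all the objectives. We determine how many subgradients are needed, in the worst case, to serve all selections at once. The number is exactly $Nm^N$ if $N<n$, and of order $(Nm)^{n-1}$ if $N\ge n$ and $m\ge3$. For quasidifferentiable functions whose superdifferentials have at most $m$ vertices the answer is the same, except that for $N=n-1$ the order falls to $m^{n-2}$. For fixed $n$ and $N$, the same powers of $m$ give the order of the least number of real parameters in a Tucker-type theorem without closedness assumptions, among theorems that test the functions separately and semialgebraically.

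*Keywords:* Theorem of the alternative, Kuhn–Tucker conditions, quasidifferentiable functions, Helly-type theorems.

## 1. Introduction

A multiplier rule is usually proved by showing that a system of directional derivatives has no solution and then applying a theorem of the alternative. For convex derivatives the outcome is short: one subgradient and one weight for each function. In multiobjective problems one wants every objective to receive a positive weight, and this calls for a theorem of Tucker type.

Maeda [18] obtains such weights for differentiable problems, and Giorgi, Jiménez and Novo [12] do so for convex directional derivatives. Ishizuka [14] admits nonconvex derivatives that are infima of sup-functions, and Glover et al. [13] study global optimality for minima of sublinear functions. Nguyen and Luu [21] add equality and set constraints to Ishizuka's setting, under an Abadie-type qualification and a closedness assumption. In the nonconvex case, one selects a sup-function for each objective and constraint and finds multipliers for that selection. One selection does not exclude descent directions, so all of them must be considered. For the quasidifferentiable functions of Demyanov and Rubinov [8], this is the familiar dependence of multipliers on supergradients; see Dolgopolik [9]. Gao [11] removes that dependence by passing to a weaker condition.

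This leaves open how much dual information the full condition needs. Suppose that there are $N\ge2$ functions on $\mathbb R^n$, $n\ge 2$, each a minimum of $m$ sup-functions, and that every selection has positive multipliers. We prove that the worst-case number of subgradients needed to serve all selections is as follows.

| | $N\le n-2$ | $N=n-1$ | $N\ge n$ |
|---|---|---|---|
| inf–sup systems | exactly $Nm^N$ | exactly $Nm^N$ | order $(Nm)^{n-1}$ |
| quasidifferential systems | exactly $Nm^N$ | order $m^{n-2}$ | order $(Nm)^{n-1}$ |

The orders hold for $m\ge3$, with constants depending only on $n$. Thus, with few functions, it may be impossible to use any subgradient twice. With many functions, a pool of polynomial size serves exponentially many selections. A direct use of Helly's theorem would give the exponent $n+1$ in place of $n-1$. The exceptional entry has a topological cause.

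We also drop the assumption that multipliers exist. For convex problems, certificates without qualifications come from facial reduction and lexicographic weights; see Liu and Pataki [16] and Che et al. [7]. For finite inf–sup systems with $n,N$ fixed, we obtain exact certificates whose length grows with the power of $m$ shown in the table. No rule that tests the functions separately and semialgebraically has a smaller order, whatever dual objects it uses.

Several ideas come from elsewhere. Basu et al. [2] relate the number of subgradients in an optimality certificate for a convex objective to Helly numbers. The slicing in Proposition 3.1 is akin to the argument by which Bukh and Jeffs [6] count nerves of convex sets. Proposition 3.3 is a higher-dimensional relative of the planar covering theorem of Edelsbrunner, Robison and Shen [10], and its count imitates Mac Lane's planarity criterion [17]. Configurations resembling those of Lemma 5.2(a) occur in work on the Tverberg problem for unions of convex sets studied in [1]. Measuring a certificate by its dimension, and bounding it by mixing instances, comes from the theory of message spaces [20], [22].

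Section 2 fixes the notation. Section 3 proves two reduction results for convex sets. Section 4 derives the theorems of the alternative, and Section 5 shows that they are sharp. Section 6 gives the resulting Kuhn–Tucker conditions.

## 2. Preliminaries

Write $[m]=\{1,\dots,m\}$. Let $n,N\ge2$ and $1\le p\le N$. Indices $k\le p$ stand for objectives, and the others for constraints. Given nonempty convex sets $A_{kj}\subset\mathbb R^n$, not necessarily closed or bounded, put

$$\sigma_{kj}(v)=\sup_{a\in A_{kj}}\langle a,v\rangle,\qquad \varphi_k(v)=\min_{j\in[m]}\sigma_{kj}(v)\qquad(k\in[N]).\tag{2.1}$$

The elements of $A_{kj}$ will be called subgradients. Let $D$ be a convex cone containing $0$, with polar $D^*=\{v:\langle\zeta,v\rangle\le0\ \forall\zeta\in D\}$. The system is *inconsistent* if, for each $i\le p$, there is no solution of

$$\varphi_i(v)<0,\qquad \varphi_k(v)\le0\quad(k\ne i),\qquad v\in D^*.\tag{2.2}$$

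It is a *quasidifferential system* if $A_{kj}=A_k+w_{kj}$ for convex sets $A_k$ and vectors $w_{kj}$. For compact $A_k$, this describes the quasidifferential $[A_k,\operatorname{co}\{w_{k1},\dots,w_{km}\}]$.

A *selection* is an element $t\in[m]^N$. It *has positive multipliers* if

$$0\in\sum_{k=1}^N\lambda_kA_{k,t_k}+D\tag{2.3}$$

for some $\lambda\ge0$ with $\lambda_1,\dots,\lambda_p>0$.

**Definition 2.1.** A *certificate* consists of nonempty finite sets $B_{kj}\subset A_{kj}$ such that every selection has positive multipliers when $A_{kj}$ is replaced by $\operatorname{co}B_{kj}$. Its size is $\sum_{k,j}|B_{kj}|$.

For a quasidifferential system, a *q-certificate* consists of finite sets $B_k\subset A_k$ such that the sets $B_k+w_{kj}$ form a certificate. Its size is $\sum_k|B_k|$.

Let $c(n,N,m)$ be the supremum of the least size of a certificate, over all systems in which every selection has positive multipliers. Define $c_q(n,N,m)$ likewise for q-certificates. All our bounds hold for every $p$. Taking $B_k=\bigcup_j(B_{kj}-w_{kj})$ shows that $c_q\le c$.

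**Lemma 2.2.** *If every selection has positive multipliers, the system is inconsistent. The converse holds if the $A_{kj}$ are polytopes and $D$ is finitely generated.*

*Proof.* If $v$ solves (2.2), choose $t$ attaining the minima in (2.1). Pairing (2.3) with $v$ gives $0<0$.

Conversely, fix $t$ and $i\le p$. Since $\sigma_{k,t_k}\ge\varphi_k$, system (2.2) with the $\sigma_{k,t_k}$ in place of the $\varphi_k$ is a finite linear system without solutions. Motzkin's theorem [19] gives (2.3) with $\lambda\ge0$ and $\lambda_i>0$. Add these inclusions over $i\le p$. □

We use three classical results.

- *Helly's theorem.* A finite family of convex sets in $\mathbb R^d$ with empty intersection has a subfamily of at most $d+1$ members with empty intersection.
- *The nerve theorem* [3]. A finite union of open convex sets has the homology of its nerve, naturally with respect to passing to subfamilies.
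- *Alexander duality* [23]. Let $d\ge2$ and let $Y\subset\mathbb R^d$ be open and bounded. Then $H_{d-1}(Y;\mathbb F_2)$ is isomorphic to the space of locally constant $\mathbb F_2$-valued functions on $(\mathbb R^d\cup\{\infty\})\setminus Y$ that vanish at $\infty$. Inclusion of open sets corresponds to restriction of functions.

## 3. Reduction of families of convex sets

Let $\mathcal A$ be a finite indexed family of convex subsets of $\mathbb R^d$, divided into groups $\mathcal A_\nu$. Let a convex set $\Gamma_\nu$ be attached to each group. For a subfamily $\mathcal B\subset\mathcal A$ and a set $J$ of groups, put

$$C_\nu(\mathcal B)=\Gamma_\nu\cap\bigcap_{H\in\mathcal B\cap\mathcal A_\nu}H,\qquad C_J(\mathcal B)=\bigcap_{\nu\in J}C_\nu(\mathcal B).$$

**Proposition 3.1.** *If $d\ge1$ and there are $M$ groups, there is $\mathcal B\subset\mathcal A$ with $|\mathcal B|\le2(d+1)M^d$ such that $C_J(\mathcal B)=\emptyset$ whenever $C_J(\mathcal A)=\emptyset$.*

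*Proof.* Let $\pi$ be the first coordinate. There are at most $M^d$ sets $J$ with $1\le|J|\le d$. For each of them, the complement of $\pi(C_J(\mathcal A))$ in $\mathbb R$ is a union of at most two intervals. The preimage $G$ of such an interval is convex and misses $C_J(\mathcal A)$. By Helly's theorem, at most $d+1$ members of the groups in $J$, together with the $\Gamma_\nu$, $\nu\in J$, already exclude $G$. Put all these members into $\mathcal B$. Then

$$\pi(C_J(\mathcal B))=\pi(C_J(\mathcal A))\qquad(1\le|J|\le d).$$

Now let $J$ be arbitrary and $y\in C_J(\mathcal B)$. Any $d$ or fewer of the sets $C_\nu(\mathcal A)$, $\nu\in J$, have a common point in the hyperplane $\{\pi=\pi(y)\}$. Helly's theorem in that hyperplane gives $C_J(\mathcal A)\ne\emptyset$. □

In the rest of this section, $d\ge2$ and the groups are indexed by $[d]\times[m]$. We identify $t\in[m]^d$ with the set $\{(k,t_k):k\in[d]\}$.

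**Lemma 3.2.** *Let $O_{kj}\subset\mathbb R^d$ be bounded open convex sets. Assume that $O_{k1},\dots,O_{km}$ have pairwise disjoint closures for each $k$, and that $\bigcap_kO_{k,t_k}=\emptyset$ for each $t$. Let $\mathcal T$ be the set of those $t$ for which*

*a) any $d-1$ of the sets $O_{k,t_k}$ have a common point;*

*b) the closures of all $d$ sets have a common point $x_t$.*

*Then $|\mathcal T|\le3d\,m^{d-1}$.*

*Proof.* The points $x_t$ are distinct. Choose pairwise disjoint open balls $U_t$ centred at them, such that $U_t$ misses $O_{kj}$ whenever $j\ne t_k$. The ball $U_t$ meets the intersection of any $d-1$ of the sets $O_{k,t_k}$. Indeed, if $y$ lies in that intersection, so does the segment $(x_t,y]$.

For $\mathcal S\subset\mathcal T$, let $Y_{\mathcal S}$ be the union of all the $O_{kj}$ and the balls $U_t$, $t\in\mathcal S$. The nerve of the $O_{kj}$ has dimension at most $d-2$. Adding $U_t$ attaches a cone over the boundary $\partial t$ of the missing simplex $t$. Hence, naturally in $\mathcal S$,

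$$H_{d-1}(Y_{\mathcal S};\mathbb F_2)\cong Z(\mathcal S):=\Big\{z\in\mathbb F_2^{\mathcal S}:\sum_tz_t\,\partial t=0\Big\}.$$

The boundaries $\partial t$ involve at most $dm^{d-1}$ simplices, so

$$\dim Z(\mathcal T)\ge|\mathcal T|-dm^{d-1}.\tag{3.1}$$

By Alexander duality, identify $Z(\mathcal T)$ with the locally constant functions on the complement of $Y_{\mathcal T}$ that vanish at $\infty$. This space is finite-dimensional, and the indicators of the components not containing $\infty$ form a basis.

Each $t$ occurs in at most two basis cycles. To see this, note that the subspace $\{z:z_t=0\}=Z(\mathcal T\setminus\{t\})$ consists of the functions that extend, locally constantly, to the complement of $Y_{\mathcal T\setminus\{t\}}$. It is therefore closed under multiplication of functions. If $t$ occurred in three basis elements $\alpha,\beta,\gamma$, this subspace would contain $\alpha+\beta$ and $\alpha+\gamma$. It would then contain their product $\alpha$, which is false.

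The boundaries $\partial t$ are nonzero and distinct, so a nonzero cycle contains at least three elements of $\mathcal T$. Thus $3\dim Z(\mathcal T)\le2|\mathcal T|$. Together with (3.1), this proves the lemma. □

Call $\mathcal B$ *blocking* if $C_t(\mathcal B)=\emptyset$ for all $t\in[m]^d$.

**Proposition 3.3.** *Assume that $\Gamma_{k1},\dots,\Gamma_{km}$ are pairwise disjoint for each $k\in[d]$. Then every minimal blocking family $\mathcal B$ has at most $(d+1)(2^d+3d)m^{d-1}$ members.*

*Proof.* *Step 1: passage to open half-spaces.* For each $H\in\mathcal B$, choose a point $y_H$ in some $C_t(\mathcal B\setminus\{H\})$. Replace every member of $\mathcal B$, and every $\Gamma_{kj}$, by the convex hull of the chosen points that it contains. Then add a small open cube centred at $0$ to each of these compact sets. By compactness, the family is still blocking, and $\Gamma_{k1},\dots,\Gamma_{km}$ have disjoint closures.

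Each member is now a finite intersection of open half-spaces. Replace it by these half-spaces and pass to a minimal blocking subfamily. Because of $y_H$, at least one half-space from each $H$ survives. It therefore suffices to treat a minimal blocking family of half-spaces $H_a=\{\ell_a<b_a\}$, with the $\Gamma_{kj}$ just obtained.

*Step 2: creating contacts.* Raise the numbers $b_a$, one after another, to the largest value for which the family is blocking. That value exists: the admissible values form a closed set because the inequalities are strict, and they are bounded above by minimality. Enlarging half-spaces preserves minimality, and it preserves the maximality of the numbers already raised.

There are finitely many $t$. So for each $a$ there is $t(a)$ such that $C_{t(a)}(\mathcal B)$ becomes nonempty when $b_a$ is raised by any positive amount.

*Step 3: counting.* Choose a minimal $J(a)\subset t(a)$ with $C_{J(a)}(\mathcal B)=\emptyset$. Deleting $H_a$ makes this intersection nonempty. By Helly's theorem, a given $J$ therefore equals $J(a)$ for at most $d+1$ indices $a$. At most $2^dm^{d-1}$ of the possible sets $J$ have fewer than $d$ elements.

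Suppose that $J(a)=t(a)$, and put $O_{kj}=C_{kj}(\mathcal B)$. Condition a) of Lemma 3.2 holds for $t(a)$ by the minimality of $J(a)$. In particular, its sets $O_\nu$ are nonempty. Let the increment of $b_a$ tend to zero. By boundedness, we obtain a point that lies in $\operatorname{cl}\Gamma_\nu$ and satisfies the weak inequalities of each group $\nu\in t(a)$. This point belongs to each $\operatorname{cl}O_\nu$, so b) holds too. Lemma 3.2 leaves at most $3dm^{d-1}$ such sets $J(a)$. □

## 4. Theorems of the alternative

Call the $2n$ hyperplanes $\{v_l=\pm1\}$ of $\mathbb R^n$ *charts*. A solution of (2.2) is nonzero, so a positive multiple of it lies in a chart. For a quasidifferential system, define the *cells*

$$V_{kj}=\{v:\ j\text{ is the least index minimizing }\langle w_{kj},v\rangle\}.$$

For each $k$, these convex sets partition $\mathbb R^n$, and $\varphi_k=\sigma_{kj}$ on $V_{kj}$.

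**Theorem 4.1.** *The following statements are equivalent.*

*i) Every selection has positive multipliers.*

*ii) There is a certificate of size at most $\min\{Nm^N,\ 5n^2(2Nm)^{n-1}\}$.*

*For a quasidifferential system with $N=n-1$, they are also equivalent to:*

*iii) There is a q-certificate of size at most $2n^3(2^{n-1}+3n)\,m^{n-2}$.*

*Proof.* Each of ii) and iii) implies i), since the $A_{kj}$ are convex.

Assume i). For each $t$, write $0=\sum_k\lambda_{k,t}a_{k,t}+\zeta_t$ as in (2.3). The sets $B^0_{kj}=\{a_{k,t}:t_k=j\}$ form a certificate of size at most $Nm^N$. Let $D_0\subset D$ be the convex cone generated by the $\zeta_t$. By Lemma 2.2, the system defined by the $\operatorname{co}B^0_{kj}$ and $D_0$ is inconsistent. By the same lemma, it suffices to discard subgradients while keeping it inconsistent.

Fix a chart $\Pi$. For each $(k,j)$, form two groups of subsets of $\Pi$: the sets $\{\langle a,\cdot\rangle\le0\}$ and the sets $\{\langle a,\cdot\rangle<0\}$, with $a\in B^0_{kj}$. Attach $\Pi\cap D_0^*$ to every group. Apply Proposition 3.1 with $d=n-1$ and $M=2Nm$.

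Keep a subgradient if one of its two sets is retained in some chart, and keep at least one for each $(k,j)$. Every empty intersection of groups remains empty, so the reduced system is inconsistent. Its size is at most $4n^2(2Nm)^{n-1}+Nm$. This proves ii).

For iii), fix $i\le p$ and a chart $\Pi$. Use the strict groups for $k=i$ and the weak groups for $k\ne i$, with $\Gamma_{kj}=\Pi\cap D_0^*\cap V_{kj}$. This family is blocking, and $d=n-1=N$. Pass to a minimal blocking subfamily, whose size is bounded by Proposition 3.3.

Let $B_k$ contain $a-w_{kj}$ for every $a\in B^0_{kj}$ retained for some $i$ and $\Pi$. Add one element of $A_k$ if $B_k$ is empty. A solution of the resulting system (2.2), with $D_0$ in place of $D$, could be scaled into a chart. It would lie in one cell for each $k$ and satisfy all retained inequalities of these cells, contrary to blocking. Thus the $B_k$ form a q-certificate. Its size is at most

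$$2np\cdot n\big(2^{n-1}+3(n-1)\big)m^{n-2}+N,$$

which gives iii). □

Without a closedness assumption, an inconsistent system need not satisfy i). We now treat all inconsistent systems. For this part, take $D=\{0\}$; a closed convex cone constraint can be entered as one more sup-function.

**Definition 4.2.** An *exact rule with $r$ parameters* consists of tests $R_k(\varphi,z)$, $k\in[N]$, $z\in\mathbb R^r$, such that a system is inconsistent if and only if some $z$ passes all the tests $R_k(\varphi_k,z)$. We require that $\{(\theta,z):R_k(\varphi^\theta,z)\}$ be semialgebraic whenever $\{(\theta,v,s):\varphi^\theta(v)\le s\}$ is semialgebraic.

By the Tarski–Seidenberg theorem [4], the last requirement holds for every test written with finitely many arithmetic operations, values of $\varphi$, and quantifiers over real numbers. Tests of membership in the usual subdifferentials are of this kind.

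Put $e=\min\{N,n-1\}$ for the class of all systems (2.1). For the class of quasidifferential systems use the same value, except that $e=n-2$ when $N=n-1$.

**Theorem 4.3.** *Each of the two classes has an exact rule with at most $C(n,N)\,m^e$ parameters. No closedness or boundedness is assumed.*

*Proof.* We first recall lexicographic separation; compare Klee [15]. Let $C_1,\dots,C_N\subset\mathbb R^d$ be convex with empty intersection. Let $W$ be the space of $N$-tuples of affine functions with sum zero.

The convex hull of the functionals $\xi\mapsto\xi_k(y)$ on $W$, with $k\in[N]$ and $y\in C_k$, does not contain $0$. Otherwise, grouping terms, we would have $\sum_k\alpha_k\xi_k(y_k)=0$ on $W$, where $\alpha\ge0$, $\sum\alpha_k=1$, and $y_k\in C_k$ if $\alpha_k>0$. All the vectors $\alpha_k(y_k,1)$ would then coincide, giving a common point of the $C_k$.

Separate this convex hull from $0$, restrict to the separating hyperplane, and repeat. We obtain $\xi^1,\dots,\xi^s\in W$, with $s\le\dim W$, such that $C_k$ lies in

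$$H_k=\{y:(\xi^1_k(y),\dots,\xi^s_k(y))\text{ is lexicographically negative}\}.$$

The sets $H_k$ are convex. They have no common point, since the $N$ vectors in their definition add up to zero.

Now let the system be inconsistent, and fix $i\le p$ and a chart $\Pi$. For each $t$, apply this construction to $\Pi\cap\{\sigma_{i,t_i}<0\}$ and the sets $\Pi\cap\{\sigma_{k,t_k}\le0\}$, $k\ne i$. Put the resulting $H_{k,t}$ in the group $(k,t_k)$. Take $\Gamma_{kj}=\Pi\cap V_{kj}$ in the quasidifferential case with $N=n-1$, and $\Gamma_{kj}=\Pi$ otherwise.

There are $Nm^N$ sets in all. Using Proposition 3.1 or 3.3 when $e<N$, we find a subfamily $\mathcal B$ of $O(m^e)$ sets for which the unions $G_k=\bigcup_jC_{kj}(\mathcal B)$ have no common point. Moreover,

$$\Pi\cap\{\varphi_i<0\}\subset G_i,\qquad\Pi\cap\{\varphi_k\le0\}\subset G_k\quad(k\ne i).\tag{4.1}$$

Let $z$ list, for every $i$ and $\Pi$, the coefficients and group numbers of the retained sets, together with the $w_{kj}$ if cells are used. This takes $O(m^e)$ real numbers. The test $R_k$ checks the inclusions (4.1) that concern $\varphi_k$, and checks that $G_1\cap\dots\cap G_N=\emptyset$ for every $i$ and $\Pi$. These tests satisfy the semialgebraicity requirement. Any system passing them is inconsistent. □

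## 5. Sharpness of the bounds

**Theorem 5.1.** *a) $c(n,N,m)=Nm^N$ if $N\le n-1$, and $c_q(n,N,m)=Nm^N$ if $N\le n-2$.*

*b) If $N\ge n$ and $m\ge3$, then $c(n,N,m)\ge c_q(n,N,m)\ge\frac1n\big(\frac{Nm}{6n}\big)^{n-1}$.*

*c) If $N=n-1$ and $m\ge3$, then $c_q(n,N,m)\ge\frac1{n-1}\big(\frac m6\big)^{n-2}$.*

*d) For $m\ge3$, every exact rule for either class has at least $\kappa(n,N)\,m^e$ parameters, where $\kappa(n,N)>0$.*

*All the lower bounds hold already for systems of polytopes with $D=\{0\}$.*

We identify an affine function $\xi$ on $\mathbb R^d$ with the vector in $\mathbb R^{d+1}$ given by $\xi(x)=\langle\xi,(x,1)\rangle$. A system on $\mathbb R^{d+1}$ becomes a system on any larger $\mathbb R^n$ by ignoring the extra coordinates.

An *array* indexed by $T\subset[M]^r$ consists of distinct points $x_t$ and affine functions $\xi_{1,t},\dots,\xi_{r,t}$, $t\in T$, such that

**(A1)** $\sum_k\xi_{k,t}=0$, and the linear parts of these functions have rank $r-1$;

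**(A2)** $\xi_{k,t}(x_t)=0$, and $\xi_{k,t}(x_s)<0$ whenever $s\ne t$ and $s_k=t_k$.

By (A1), any $r-1$ of the linear parts are independent.

**Lemma 5.2.** *a) For all $r,M\ge1$, there is an array indexed by $[M]^r$ in $\mathbb R^r$. There is also one in $\mathbb R^{r+1}$ with $|(x_t)_k-t_k|<1/4$ for $k\le r$.*

*b) For $r\ge2$ and $M\ge1$, there is a hyperplane $P=\{u\in\mathbb R^r:\sum u_k=s_0\}$, with $s_0$ an integer, such that $T=P\cap[M]^r$ has at least $M^{r-1}/r$ elements. It carries arrays indexed by $T$ with each $x_t$ arbitrarily close to $t$.*

*Proof.* a) For $r=1$, take $\xi_{1,t}=0$, with $x_t=t$ or $x_t=(t,0)$, respectively. We now increase both $r$ and the dimension by one.

Write $x_t=(z_t,\alpha_t)$, and rescale the last coordinate so that $|\alpha_t|<1/4$. For $j\in[M]$, define

$$x_{(t,j)}=\big(z_t,\ j+\alpha_t,\ j^2+2j\alpha_t-\delta|x_t|^2\big),$$

$$\gamma_{t,j}(z,a,b)=b-2ja+j^2+\delta\big(2\langle x_t,(z,a-j)\rangle-|x_t|^2\big).$$

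Then $\gamma_{t,j}(x_{(s,j)})=-\delta|x_s-x_t|^2$. For $i\ne j$ and small $\delta>0$,

$$\gamma_{t,j}(x_{(s,i)})=(i-j)^2+2(i-j)\alpha_s+O(\delta)\ge\tfrac14 .$$

Choose $L$ larger than all the numbers $4|\xi_{k,t}(z_s,i-j+\alpha_s)|$, which do not depend on $\delta$. Put

$$\xi_{k,(t,j)}=\xi_{k,t}(z,a-j)-L\gamma_{t,j}\quad(k\le r),\qquad\xi_{r+1,(t,j)}=rL\gamma_{t,j}.$$

These functions add up to zero and vanish at $x_{(t,j)}$. The rank increases by one, because only $\gamma_{t,j}$ involves $b$.

The strict inequality in (A2) is clear for $k=r+1$. For $k\le r$, it holds at $x_{(s,i)}$ with $i\ne j$ by the choice of $L$. At $x_{(s,j)}$, it follows from the induction hypothesis once $\delta$ is small. The new points are distinct, and the additional coordinate condition is inherited.

b) The coordinate sum takes at most $rM$ values on $[M]^r$. Let $s_0$ be the most frequent one. The quadratic map $X$ with $X_k(u)=ru_k^2-|u|^2$ takes its values in $P_0=\{\sum u_k=0\}$. For small $\delta>0$, put $x_t=t+\delta X(t)$, and let $L_t$ be the invertible operator $I+\delta X'(t)$ on $P_0$. Let $\xi_{k,t}(x)$ be the $k$-th coordinate of $L_t^{-1}(x-x_t)$.

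Then (A1) holds. Also $x_s-x_t=L_t(s-t)+\delta X(s-t)$. Hence $s_k=t_k$ gives $\xi_{k,t}(x_s)=-\delta|s-t|^2+O(\delta^2)$, which proves (A2). □

The next lemma turns our examples into quasidifferential systems.

**Lemma 5.3.** *Let $E_1,\dots,E_m$ be nonempty finite sets of affine functions, $u$ an affine function, and $I_1<\dots<I_m$ disjoint compact intervals. Let $F$ be a finite set of points with $u(F)\subset\bigcup I_j$. There are affine functions $w_j$ such that*

$$(\xi-w_i+w_j)(x)<0\qquad(x\in F,\ u(x)\in I_j,\ i\ne j,\ \xi\in E_i).$$

*Proof.* Choose $s_l$ strictly between $I_l$ and $I_{l+1}$, and put $w_j=L\sum_{l<j}(s_l-u)$. If $u(x)\in I_j$ and $i\ne j$, then $w_i(x)-w_j(x)$ is a positive multiple of $L$. Take $L$ large. □

By *gluing* we mean replacing $\operatorname{co}E_j$ by $A+w_j$, where $A=\operatorname{co}\bigcup_i(E_i-w_i)$. This enlarges every set, so it preserves inconsistency and positive multipliers. The generators added to the $j$-th set are negative at all $x\in F$ with $u(x)\in I_j$.

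*Proof of Theorem 5.1.* a) The upper bounds follow from Theorem 4.1. Take an array indexed by $[m]^N$ in $\mathbb R^N$, and let

$$A_{kj}=\operatorname{co}\{\xi_{k,t}:t_k=j\}\subset\mathbb R^{N+1}.$$

By (A1), every selection has the multipliers $(1,\dots,1)$.

Consider a certificate and its relation $0=\sum_k\lambda_ka_k$ for the selection $t$. By (A2), every element of $A_{k,t_k}$ other than $\xi_{k,t}$ is negative at $x_t$. Thus $\lambda_k>0$ forces $a_k=\xi_{k,t}$, and then $\xi_{k,t}\in B_{k,t_k}$. Since any $N-1$ of the $\xi_{k,t}$ are independent, all $\lambda_k$ are positive. The $\xi_{k,t}$ belonging to one set $A_{kj}$ are distinct by (A2). So the size is at least $Nm^N$.

For $c_q$, use the array in $\mathbb R^{N+1}$ and glue the sets of the $k$-th function, with $u$ the $k$-th coordinate and $I_j=[j-\frac14,j+\frac14]$. The same argument gives $\xi_{k,t}-w_{k,t_k}\in B_k$ for all $t$. These $m^N$ vectors are distinct: after adding $w_{k,t_k}$, only the one indexed by $t$ vanishes at $x_t$.

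b) Put $g=\lfloor N/n\rfloor$, $M=g(m-2)\ge Nm/(6n)$ and $\eta=1/(2n)$. Take the array of Lemma 5.2(b) with $r=n$ and $|u_k(x_t)-t_k|<\eta$, where the $u_k$ are the coordinate functions on $P\cong\mathbb R^{n-1}$.

Divide $[M]$ into $g$ blocks of $m-2$ consecutive integers. For each $k\in[n]$ we construct $g$ functions, each of which *owns* one block. For such a function, partition $[M]$ into the singletons of its block and at most two further intervals. To a part $I$ assign the generators

$$u_k-\max I-\eta,\qquad \min I-\eta-u_k.\tag{5.1}$$

If $I=\{j\}$ is owned, add the generators $\xi_{k,t}+\rho_{k,t}$ for $t\in T$ with $t_k=j$. The small shifts $\rho_{k,t}$ are chosen below. The convex hulls of these lists define the function. Number these $ng$ functions first, and let the remaining ones be zero.

Suppose that all the functions are nonpositive at $v=(x,\tau)\ne0$. Adding the two inequalities coming from (5.1) gives $\tau\ge0$. If $\tau=0$, the linear parts of all $u_k$ vanish at $x$, so $v=0$. We may therefore take $\tau=1$.

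Let $t_k\in[M]$ be nearest to $u_k(x)$, so that $|u_k(x)-t_k|\le1/2$. For the owner of $t_k$, only the part $\{t_k\}$ can have a nonpositive sup-function at $v$. Hence $|u_k(x)-t_k|\le\eta$. Summing gives $|s_0-\sum t_k|\le1/2$, so $t\in T$. Consequently,

$$\text{for each }k,\text{ the owner of }t_k\text{ has value at least }\xi_{k,t}(x)+\rho_{k,t}\text{ at }v.\tag{5.2}$$

If all shifts equal some $\rho>0$, then (5.2) contradicts (A1). The system is then inconsistent, and every selection has positive multipliers by Lemma 2.2.

Glue each function along $u_k$, with the intervals $[\min I-\eta,\max I+\eta]$ and $F=\{x_t:t\in T\}$. Choose the $w$'s for zero shifts and keep them fixed. Repeat a set if necessary to have exactly $m$.

For $t\in T$, select in each function the part containing $t_k$. There is $\beta>0$ such that, for all sufficiently small shifts, every selected generator is at most $-\beta$ at $x_t$, except the $n$ generators $\xi_{k,t}+\rho_{k,t}$. Let all shifts equal a small $\rho\in(0,\beta)$.

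Given a q-certificate, write each of its vectors as a fixed convex combination of generators. Evaluate the multiplier relation of the above selection at $x_t$. Since $\lambda_1>0$, some vector of the first $ng$ functions, translated by its selected $w$, is nonnegative at $x_t$. It must put weight at least $\beta/(\beta+\rho)>1/2$ on a generator coming from some $\xi_{k,t}$. One vector can do this for only one $t$. The size is therefore at least $|T|\ge M^{n-1}/n$.

c) Apply b) in dimension $n-1$.

d) If $e=N$, use the example in a) and put $r=N$. Otherwise use the construction in b) with $g=1$, in dimension $r=e+1$, so that there are $r$ nonzero functions. In each case, $|T|\ge\kappa(n,N)m^e$.

For $\theta$ in a small open cube about $0$ in $\mathbb R^T$, shift $\xi_{1,t}$ by $\theta_t$ and $\xi_{2,t}$ by $-\theta_t$, and leave the other generators unshifted. The shifted functions with index $t$ still add up to zero. So every system $\varphi^\theta$ is inconsistent, by Lemma 2.2 in the first case and by (5.2) in the second.

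Suppose that $\theta_t<\theta'_t$, and consider the mixed system $(\varphi_1^\theta,\varphi_2^{\theta'},\varphi_3,\dots,\varphi_N)$. Its shifted functions with index $t$ add up to $\theta_t-\theta'_t$. By (A1), they all equal $(\theta_t-\theta'_t)/r<0$ at a point $x$ within $O(|\theta|+|\theta'|)$ of $x_t$. All other generators selected for $t$ remain negative there if the cube is small. Thus $(x,1)$ solves (2.2) for $i=1$.

It follows that, in an exact rule, no $z$ is accepted for two different $\theta$: it would also be accepted for a consistent mixed system. The semialgebraic set of accepted pairs $(\theta,z)$ thus projects onto the cube and injectively into the space of $z$. Semialgebraic maps do not increase dimension, and injective ones preserve it [4]. Hence $z$ has at least $|T|$ coordinates. □

## 6. Kuhn–Tucker necessary conditions for efficiency

Consider the problem

$$\text{(VP)}\qquad\min\,(f_1(x),\dots,f_p(x))\quad\text{s.t.}\quad g_j(x)\le0,\quad h_l(x)=0,\quad x\in C\subset\mathbb R^n,$$

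with finitely many constraints. Let $\bar x$ be feasible, and let $T(\cdot\,;\bar x)$ denote the contingent cone. Let $Q^i$ be the set of feasible $x$ with $f_k(x)\le f_k(\bar x)$ for all $k\ne i$.

**Assumption 6.1.** The Hadamard directional derivatives at $\bar x$ of the objectives and of the active $g_j$ are functions $\varphi_1,\dots,\varphi_N$ of the form (2.1), and $dh_l(\bar x;v)=\langle c_l,v\rangle$. Every $v\in T(C;\bar x)$ with $\varphi_k(v)\le0$ for all $k$ and $\langle c_l,v\rangle=0$ for all $l$ belongs to $\bigcap_{i\le p}T(Q^i;\bar x)$.

The last condition is the Abadie-type qualification of [21].

**Theorem 6.2.** *Let $\bar x$ be a local Pareto minimum of (VP) satisfying Assumption 6.1. Let $K$ be a closed convex subcone of $T(C;\bar x)$, and put $D=K^*+\operatorname{lin}\{c_l\}$. Assume that*

$$A_{i,t_i}+\sum_{k\ne i}\operatorname{cone}A_{k,t_k}+D\tag{6.1}$$

*is closed for every selection $t$ and every $i\le p$.*

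*a) There are finite sets $B_{kj}\subset A_{kj}$, of total size at most $\min\{Nm^N,5n^2(2Nm)^{n-1}\}$, such that every selection $t$ satisfies*

$$0\in\sum_{k=1}^N\lambda_k\operatorname{co}B_{k,t_k}+\sum_l\nu_lc_l+K^*$$

*for some real $\nu_l$ and some $\lambda\ge0$ with $\lambda_1,\dots,\lambda_p>0$.*

*b) If $A_{kj}=A_k+w_{kj}$, there are finite sets $B_k\subset A_k$ obeying the same size bound such that this inclusion holds with $\operatorname{co}B_k+w_k$ in place of $\operatorname{co}B_{k,t_k}$, for every choice of supergradients $w_k\in\operatorname{co}\{w_{k1},\dots,w_{km}\}$. For $N=n-1$, a total size of $2n^3(2^{n-1}+3n)m^{n-2}$ suffices.*

*The lower bounds of Theorem 5.1 a)–c) hold for problems satisfying these hypotheses.*

*Proof.* The first two paragraphs follow the argument of [21]. Suppose that $v$ solves (2.2). Since $D^*=\{v\in K:\langle c_l,v\rangle=0\ \forall l\}$, Assumption 6.1 gives $v\in T(Q^i;\bar x)$. As $df_i(\bar x;v)<0$, points of $Q^i$ arbitrarily near $\bar x$ satisfy $f_i<f_i(\bar x)$. This contradicts local efficiency.

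If the closed convex set (6.1) did not contain $0$, strict separation [5] would give a solution of (2.2). So it contains $0$. Adding over $i$ shows that every selection has positive multipliers.

Theorem 4.1 now gives a), and it gives a q-certificate of the size stated in b). Its relations use a finitely generated cone $D_1\subset D$. The system defined by the $\operatorname{co}B_k+w_{kj}$ and $D_1$ is inconsistent. Since $\langle w_k,v\rangle\ge\min_j\langle w_{kj},v\rangle$, so is the system defined by the single sets $\operatorname{co}B_k+w_k$. Lemma 2.2 gives b).

Finally, use the functions of Section 5 as objectives and constraints, with $C=K=\mathbb R^n$ and $\bar x=0$. They are their own Hadamard derivatives, and $0$ is efficient. The cone $\{v:\varphi_k(v)\le0\ \forall k\}$ lies in each $Q^i$, so Assumption 6.1 holds. The sets (6.1) are polyhedral and hence closed. □

**Remark 6.3.** a) The same proof applies to Dini derivatives if contingent cones are replaced by the sequential radial cones of [21].

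b) Since $e\ge1$, no bound depending only on $n$ and $N$ exists for the unrestricted inf–sup representations of [14] and [21].

c) Outside the cases of Theorem 5.1 a), we have determined orders of growth and have not determined the best constants.
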